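\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MMLP}{\textsc{MMLP}}
\newcommand{\MProlog}{\textsc{MProlog}}
\newcommand{\KSys}{\mathrm{KDI4s5}}
\newcommand{\Amod}{\mathcal A}
\newcommand{\Cls}{\mathcal C}
\newcommand{\Frames}{\mathfrak F}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\Tot}{\mathrm{Tot}}
\newcommand{\All}{\mathsf A}
\newcommand{\LT}{{\L}o\'s--Tarski}
\newcommand{\CLS}{Chang--{\L}o\'s--Suszko}

\title{The \LT{} and Lyndon Theorems Fail in\\ Constant-Domain Modal Logics from K to S5}
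\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies preservation theorems for first-order modal logic with constant domains, rigid terms, and no equality. The frame is held fixed while the domain is changed. We construct a monadic sentence of modal depth one that is preserved under all homomorphisms of the domain, on every frame, but is equivalent neither to an existential nor to a positive sentence, even on finite S5 models. Sentences with this preservation property can require arbitrarily many quantifier alternations. The \LT, Lyndon, \CLS, and domain homomorphism theorems therefore fail in every logic between K and S5 and in every modal module of the logic programming system \MMLP. For classes of transitive unimodal frames, and for multimodal classes closed under subframes, the \LT{} theorem holds exactly when branching is bounded. In these classes, unbounded branching also refutes Craig interpolation. For serial modules, programs whose rule bodies are preserved under domain homomorphisms have least Herbrand models. In S5, KD45, and Nguyen's $\KSys$, one such rule cannot be replaced by any set of universal sentences, even with auxiliary predicate and function symbols.
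\end{abstract}

\section{Introduction}\label{sec:introduction}

\subsection{Motivation}

Classical logic programming has a semantic justification for its restricted syntax. A query that survives the addition of facts and individuals, and the identification of individuals, is equivalent to a positive existential formula. A program that survives passage to substructures is equivalent to a universal formula. If it also survives direct products, it is equivalent to a set of Horn clauses~\cite{chang1990,makowsky1987}. Thus the closure properties behind least Herbrand models~\cite{vanemden1976} determine the clause language.

Modal logic programming uses analogous grammars for clauses and goals, as in Nguyen's \MProlog~\cite{nguyen2006}. Tokuo's system \MMLP~\cite{tokuo2026} drops these grammars and executes arbitrary formulas, at the cost of eigenparameters and scoped unification. It agrees with \MProlog{} on a common fragment and accepts more formulas. Some of the additional programs, such as $p(c_1)\lor p(c_2)$ and $\exists y\,p(y)$, prove $\exists x\,p(x)$ without yielding an answer to $p(X)$.

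This leaves a basic question. Do full formulas add any program or query that behaves as well as the traditional ones? In classical logic the preservation theorems say that they do not. We show that the modal answer is different, because the preservation theorems themselves fail.

\subsection{Separation of semantic behavior from syntactic form}

The counterexamples rest on the following statement about a world $w$:
\begin{equation}\label{eq:return}
\text{for every successor $v$ of $w$, some individual is marked at $v$ and satisfies $B$ at $w$.}
\end{equation}
Its only quantifier over individuals is existential. A direct evaluation would visit $v$, choose the individual, and return to $w$. A modal formula has in general no way to return.

When the marked sets form a partition, the return can be avoided by staying at $w$ and quantifying universally over marked individuals. We arrange that any relevant defect of the partition is detected by a positive existential sentence. The resulting formula has the preservation properties of~\eqref{eq:return}, although it contains negation and a universal quantifier. We then prove that neither can be removed.

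\subsection{Main results}

Call a formula \emph{monotone} when it is preserved under homomorphisms between the domains of two models on the same frame. Existential, universal, and positive formulas may use boxes and diamonds freely.

The first group of results concerns the standard logics. There is a monotone sentence that has neither an existential nor a positive equivalent on finite S5 models. Moreover, no fixed number of quantifier alternations suffices for all monotone sentences (Theorem~\ref{thm:failure}). Four classical preservation theorems therefore fail in every logic between K and S5 and in every \MMLP{} module (Corollary~\ref{cor:modules}).

The second group locates the boundary in two families of frame classes. Let $\Cls$ be any class of transitive unimodal frames, or any class of multimodal frames closed under subframes. It need not be elementary. Then the \LT{} theorem holds over $\Cls$ if and only if the number of successors of a world is uniformly bounded (Theorem~\ref{thm:dichotomy}). For transitive frames, this says that the propositional logic is tabular. If there is no such bound, all four preservation theorems fail, and so does Craig interpolation. We also prove that one preservation theorem survives in every module: a sentence preserved under homomorphisms that may change the frame as well is equivalent to a positive existential sentence without boxes (Theorem~\ref{thm:boxfree}).

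The third group concerns logic programs. In every serial module, rules with arbitrary monotone bodies have least Herbrand models, and provable existential monotone queries have answers (Theorem~\ref{thm:least}). These rules are more expressive than clauses. In S5, KD45, and $\KSys$, the difference persists when auxiliary predicates and rigid Skolem functions are allowed (Theorem~\ref{thm:noskolem}).

\subsection{Model-theoretic context}

The closest earlier result is Fine's theorem that interpolation fails in the constant-domain logics between K and S5~\cite{fine1979}. It blocks the derivation of preservation theorems from interpolation, but does not refute those theorems. Fine, and also Hodes~\cite{hodes1984}, use highly symmetric models to show that a modal formula cannot compare two worlds. Our screening lemma develops that idea in a quantitative form that needs no symmetry of the domain. Our interpolation counterexample is of Fine's type; the new point is its range, which includes every nontabular logic of a class of transitive frames. Areces, Blackburn, and Marx restore interpolation by adding hybrid operators~\cite{areces2003}. Sturm and Wolter compare the modal and two-sorted languages over S5~\cite{sturm2001}, and Zoghifard and Pourmahdian prove frame definability and Lindstr\"om theorems for first-order modal logic~\cite{zoghifard2016}. We know of no earlier counterexample to the preservation theorems considered here.

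Basic propositional modal logic does have preservation theorems. Kurtonina and de Rijke characterize its positive formulas~\cite{kurtonina1997}, and van Benthem, ten Cate, and Yang examine which results of this kind transfer to finite models~\cite{benthem2026}.

Finite model theory provides a second comparison. The \LT{} and Lyndon theorems fail on finite structures~\cite{tait1959,ajtai1987}. Dawar and Sankaran show that no fixed level of the quantifier hierarchy contains all sentences preserved under finite extensions~\cite{dawar2021}. From this literature we borrow the device of a clause that settles the truth value on defective inputs. Rossman proved that the homomorphism theorem survives on finite structures~\cite{rossman2008}. Our sentences are preserved on all models, finite or infinite, and they refute the domain homomorphism theorem as well. The alternation lower bound uses Sipser's depth hierarchy for Boolean circuits~\cite{sipser1983}.

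\subsection{Paper structure}

Section~\ref{sec:framework} fixes the language and the preservation properties. Section~\ref{sec:quantifier} constructs the monotone sentences. Section~\ref{sec:screening} proves the screening lemma, and Section~\ref{sec:failure} derives the negative results from it. Section~\ref{sec:boundary} proves the matching positive results. Section~\ref{sec:programs} treats logic programs. The appendix contains the proof for goals without boxes.

\section{Declarative framework}\label{sec:framework}

\subsection{Syntax and models}

Fix a finite nonempty set $I$ of modal indices. The signature is countable and has at least one constant and infinitely many predicate symbols of each arity, including arity zero. Function symbols are permitted, and equality is not. Formulas are built from atoms, negated atoms, $\top$, and $\bot$ by $\land,\lor,\forall,\exists,\Box_i,\Diamond_i$ for $i\in I$. Other negations and implications abbreviate their negation normal forms.

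\begin{definition}[Syntactic classes]
A formula is \emph{positive} if it has no negated atom, \emph{existential} if it has no $\forall$, and \emph{universal} if it has no $\exists$. A \emph{goal} is a positive existential formula. The \emph{alternation number} of a formula is the largest number of maximal blocks of like quantifiers on a branch of its syntax tree, with connectives and modalities ignored. A \emph{quantifier-free} formula may contain modalities.
\end{definition}

A \emph{model} consists of a frame $(W,(R_i)_{i\in I})$, a nonempty domain $D$, one interpretation of the constants and function symbols on $D$, and an interpretation of the predicate symbols at each world. Satisfaction is defined as usual. Over a class $\Cls$ of frames, equivalence and consequence are local: they refer to truth at each world of each model on a frame in $\Cls$. A frame is \emph{total} when $R_i=W\times W$ for all $i$. With one index, the total frames are the connected S5 frames.

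A model is also a classical structure with one sort for worlds and one for individuals, and modal formulas have first-order translations. We use compactness and elementary embeddings in this sense. We also use two standard invariance facts. Truth is unchanged when a model is pulled back along a bounded morphism of frames. Since equality is absent, it is also unchanged when the predicates are pulled back along a surjective homomorphism of the underlying algebras.

\subsection{Modal modules}

An \MMLP{} module $\Amod$ selects indexed instances of the schemes $\mathrm D,\mathrm T,\mathrm I,\mathrm B,4,5$. Its frame class $\Frames(\Amod)$ is defined by seriality of some relations and by finitely many universal Horn clauses without equality, each with a relation atom as its head. Hence $\Frames(\Amod)$ contains every total frame and is closed under products and generated subframes. We call $\Amod$ \emph{serial} if every relation in every frame of $\Frames(\Amod)$ is serial.

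Two results of Tokuo connect this semantics with execution~\cite[Sections~3 and~5]{tokuo2026}. First, the Hilbert system $H_\Amod$ proves exactly the formulas valid over $\Frames(\Amod)$. Second, a finite program $\Pi$ entails the universal closure of $G\theta$ if and only if the answer substitution $\theta$ is an instance of an answer computed by \MMLP{} for $(\Pi,G)$.

\subsection{Preservation properties}

\begin{definition}[Domain homomorphism]
Let $\M$ and $\N$ be models on the same frame. A \emph{domain homomorphism} $h:\M\to\N$ is a map between their domains that commutes with constants and function symbols and preserves true atoms at each world. If $h$ is an inclusion that also preserves false atoms, then $\M$ is a \emph{domain restriction} of $\N$, and $\N$ is a \emph{domain extension} of $\M$.

A formula $B$ is \emph{monotone over $\Cls$} if $\M,w\models B(\bar a)$ implies $\N,w\models B(h\bar a)$ for all domain homomorphisms on frames in $\Cls$. It is \emph{monotone} if this holds over all frames.
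\end{definition}

Every goal is monotone, by induction on its construction.

\begin{definition}[Preservation properties]\label{def:properties}
With preservation and equivalence both taken over $\Cls$, the class $\Cls$ has
\begin{enumerate}
\item the \emph{homomorphism property} if each monotone sentence is equivalent to a goal;
\item the \emph{\LT{} property} if each sentence preserved under domain extensions is equivalent to an existential sentence;
\item the \emph{Lyndon property} if each sentence preserved under surjective domain homomorphisms is equivalent to a positive sentence;
\item the \emph{\CLS{} property} if each sentence preserved under unions of chains of domain extensions is equivalent to a sentence with no $\forall$ in the scope of an $\exists$.
\end{enumerate}
\end{definition}

Without modalities, these are the classical theorems~\cite[Section~3.2]{chang1990}. A monotone sentence satisfies all four semantic hypotheses. It is also preserved when predicates are enlarged on a fixed domain, which is the hypothesis in the other usual form of Lyndon's theorem.

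\section{Monotone quantification}\label{sec:quantifier}

This section defines a quantifier that can act as $\forall$ and yet yields monotone sentences. Fix a nonempty word $\sigma=i_1\cdots i_l$ over $I$. Write $\Box$ for $\Box_{i_1}\cdots\Box_{i_l}$ and $\Diamond$ for its dual. A \emph{$\sigma$-successor} is a successor along the corresponding composite relation. For the standard logics, $\sigma$ will be a single index.

\subsection{The quantifier}

Let $p^+$ and $p^-$ be distinct unary predicate symbols. No relation between their interpretations is assumed.

\begin{definition}[Successor quantifier]
Put
\begin{align*}
\Tot(y)&=\Box\bigl(p^+(y)\lor p^-(y)\bigr),\\
\delta&=\exists x\exists y\,\bigl(\Diamond(p^+(x)\land p^+(y))\land\Diamond(p^+(x)\land p^-(y))\bigr).
\end{align*}
For a formula $B$ and a fresh variable $x$, define
\[
\All y\,B=\Box\exists x\,p^+(x)\ \land\
\forall x\Bigl(\Box\neg p^+(x)\lor\exists y\bigl(\Diamond(p^+(x)\land p^+(y))\land\Tot(y)\land B\bigr)\Bigr).
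\]
\end{definition}

Both $\Tot$ and $\delta$ are goals. When $\delta$ is false, $\All$ expresses a statement of the form~\eqref{eq:return}.

\begin{lemma}[Meaning of the quantifier]\label{lem:meaning}
Suppose $\M,w\not\models\delta$, and fix values for the free variables of $\All y\,B$. Then $\M,w\models\All y\,B$ if and only if, for every $\sigma$-successor $v$ of $w$, some individual $b$ satisfies
\[
\M,v\models p^+(b)\qquad\text{and}\qquad\M,w\models\Tot(b)\land B(b).
\]
\end{lemma}

\begin{proof}
Assume $\All y\,B$ at $w$, and let $v$ be a $\sigma$-successor. The first conjunct gives $a$ with $p^+(a)$ at $v$. The second then gives $b$ such that $\Diamond(p^+(a)\land p^+(b))$, $\Tot(b)$, and $B(b)$ hold at $w$. By $\Tot(b)$, either $p^+(b)$ or $p^-(b)$ holds at $v$. In the latter case $a$ and $b$ would witness $\delta$ at $w$. Hence $p^+(b)$ holds at $v$.

Conversely, the stated condition gives the first conjunct at once. For the second, suppose $p^+(a)$ holds at a $\sigma$-successor $v$. The individual $b$ supplied for $v$ is a witness for $y$, with $v$ witnessing the diamond.
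\end{proof}

\subsection{Translation of positive sentences}

For a positive formula $\alpha$ without modalities, let $\alpha^\circ$ result from replacing every $\forall$ by $\All$. For a sentence $\alpha$, put
\[
\alpha^*=\delta\lor\alpha^\circ.
\]

\begin{proposition}[Monotonicity]\label{prop:monotone}
For every positive sentence $\alpha$ without modalities, $\alpha^*$ is monotone.
\end{proposition}

\begin{proof}
Let $h:\M\to\N$ be a domain homomorphism, and suppose $\M,w\models\alpha^*$. If $\N,w\models\delta$, we are done. Otherwise $\delta$ fails at $w$ in both models, because it is a goal.

We show by induction on subformulas $\beta$ of $\alpha$ that $h$ preserves $\beta^\circ$ at $w$. Atoms, truth constants, $\land$, $\lor$, and $\exists$ are immediate. For $\beta=\forall y\,\gamma$, apply Lemma~\ref{lem:meaning} in both models. They have the same $\sigma$-successors of $w$. If $b$ serves for a successor $v$ in $\M$, then $h(b)$ serves for $v$ in $\N$. Indeed, $h$ preserves $p^+$ and the goal $\Tot$, and it preserves $\gamma^\circ$ at $w$ by the induction hypothesis.
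\end{proof}

Call a world $w$ \emph{complete} if two conditions hold. At each $\sigma$-successor of $w$, the predicate $p^+$ is a singleton and $p^-$ is its complement. Every singleton occurs in this way.

\begin{lemma}[Complete worlds]\label{lem:complete}
At a complete world, $\alpha^*$ and $\alpha$ have the same truth value.
\end{lemma}

\begin{proof}
The first conjunct in $\delta$ forces $x$ and $y$ to have the same value, and the second is then false. So $\delta$ fails. Every individual satisfies $\Tot$. By Lemma~\ref{lem:meaning}, $\All$ acts as $\forall$ at this world.
\end{proof}

We use the sentences
\[
\chi=(\forall y\,P(y))^*,\qquad
\alpha_n=\forall y_1\exists z_1\cdots\forall y_n\exists z_n\,P_n(y_1,z_1,\ldots,y_n,z_n),\qquad
\chi_n=\alpha_n^*.
\]
Their modal depth is the length of $\sigma$. The sentence $\chi$ has three unary predicate symbols and two variables.

\section{Screening}\label{sec:screening}

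The lower bounds require models in which a predicate can be changed at one world without the change being noticed from the surrounding worlds.

\subsection{Screened frame classes}

The \emph{component} of a world $r$ consists of the worlds that are reachable from $r$ and from which $r$ is reachable, along paths in the union of the relations. Empty paths are allowed.

\begin{definition}[Uniform interval]
A finite linearly ordered set $X$ of worlds is a \emph{uniform interval} if the following hold for each $i\in I$.
\begin{enumerate}
\item For $x,y\in X$, whether $xR_iy$ depends only on which of $x<y$, $x=y$, and $x>y$ holds.
\item For $v\notin X$, neither the truth of $vR_ix$ nor that of $xR_iv$ depends on $x\in X$.
\end{enumerate}
\end{definition}

Every set of consecutive points of a uniform interval is again a uniform interval.

\begin{definition}[Screened class]\label{def:screened}
A class $\Cls$ is \emph{$\sigma$-screened} if there is a positive integer $c$ with the following property. For every $m$, some frame in $\Cls$ has a world $r$ and a set $X\ni r$ such that $r$ has at least $m$ $\sigma$-successors outside $X$, and either
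\begin{enumerate}
\item[(a)] $X$ is the component of $r$ and $|X|\le c$, or
\item[(b)] $X$ is a uniform interval with at least $m$ points on each side of $r$.
\end{enumerate}
\end{definition}

A class has \emph{bounded branching} if one finite number bounds the number of $R_i$ successors for all its frames, worlds, and indices. Subframes are always induced subframes.

\begin{proposition}[Examples of screened classes]\label{prop:screened}
Each of the following classes is $\sigma$-screened for some $\sigma$.
\begin{enumerate}
\item A class containing total frames of arbitrarily large finite size.
\item A class of transitive unimodal frames with unbounded branching.
\item A class closed under subframes with unbounded branching.
\end{enumerate}
In the first two cases, any single index can serve as $\sigma$.
\end{proposition}

\begin{proof}
In a total frame, every ordered finite set is a uniform interval. A frame with at least $3m+1$ worlds therefore gives alternative~(b).

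For the second case, suppose first that all components have size at most $c$. A world with at least $m+c$ successors gives alternative~(a). Otherwise, for each $m\ge1$, some component has at least $3m+1$ worlds. By transitivity, the relation is total on it and its members have the same predecessors and successors. This gives alternative~(b).

For the third case, choose $i$ with unbounded branching. Take a world $r_0$ with many $R_i$ successors other than itself, and order them. Color each successor by its loops and by its edges to and from $r_0$. Color each increasing pair by its edges in both directions. By the finite Ramsey theorem, for each $m$ we obtain a subframe $\{r_0\}\cup Y$ in $\Cls$ in which $Y$ is a uniform interval of $3m+1$ such successors.

If no edge leads from $Y$ to $r_0$, alternative~(a) holds with $r=r_0$, $c=1$, and $\sigma=i$. Otherwise some $j$ satisfies $yR_jr_0$ for all $y\in Y$. Let $X$ consist of the first $2m+1$ points of $Y$, with middle point $r$. Then alternative~(b) holds with $\sigma=ji$. One of these finitely many words occurs for arbitrarily large $m$, and it serves for all $m$.
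\end{proof}

\subsection{Reduction to classical formulas}

In the next lemma, the constant $k$ is independent of the domain and of the number of worlds.

\begin{lemma}[Screening]\label{lem:screening}
Let $\Cls$ be $\sigma$-screened, let $P$ be an $n$-ary predicate symbol, and let $\psi$ be a sentence. There is a constant $k$ with the following property.

Let $D$ be a finite nonempty set, and let $S_1,\ldots,S_t$, with $t\ge1$, be interpretations on $D$ of the predicate symbols other than $P$. Then there are a frame in $\Cls$, a world $r$, and models $\M_Z$ on this frame with domain $D$, one for each $Z\subseteq D^n$, such that:
\begin{enumerate}
\item $P$ has value $Z$ at $r$ in $\M_Z$, and the models agree in every other respect.
\item Every world carries one of the $S_j$, and every $S_j$ is carried by a $\sigma$-successor of $r$.
\item There are a sentence $\psi'$ without modalities, of length at most $k$, and an interpretation $E$ on $D$ of its symbols other than $P$, such that for all $Z$,
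\[
\M_Z,r\models\psi\quad\Longleftrightarrow\quad(D,E,Z)\models\psi'.
\]
\end{enumerate}
The alternation number of $\psi'$ is at most that of $\psi$. If $\psi$ is existential, so is $\psi'$.
\end{lemma}

\begin{proof}
Let $d$ be the modal depth of $\psi$, and put $L=2^{|D|^n}$. Choose the frame, $r$, and $X$ from Definition~\ref{def:screened} for $m=\max\{t,(d+1)L\}$. Place $S_1,\ldots,S_t$ at distinct $\sigma$-successors outside $X$, and place $S_1$ at all other worlds. Interpret constants and function symbols arbitrarily.

We will interpret $P$ away from $r$ and choose a set $Y\ni r$ of size at most $c$ so that the following holds.
\begin{quote}
$(\ast)$ If $v\in Y$, $vR_iu$, and $u\notin Y$, then truth at $u$ of a formula of modal depth at most $d$, under any assignment, does not depend on $Z$.
\end{quote}

\emph{Alternative~(a).} Let $Y=X$, and let $P$ be empty away from $r$. A world $u$ as in $(\ast)$ is reachable from $r$ and lies outside its component. Hence it cannot reach $r$, and $(\ast)$ follows.

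\emph{Alternative~(b).} Let $Y=\{r\}$. Shrink $X$ so that it has exactly $(d+1)L$ points on each side of $r$. Divide each side into $d+1$ runs of $L$ consecutive points. In each run, let $P$ take each of its $L$ possible values once. Let $P$ be empty outside $X$. For $0\le e\le d$, let $X_e$ consist of $r$ and the nearest $d+1-e$ runs on each side.

Fix $Z$ and $Z'$. For a world $v$ of $\M_Z$ and a world $v'$ of $\M_{Z'}$, write $v\sim_e v'$ if either $v=v'\ne r$, or both lie in $X_e$ and carry the same value of $P$ in their respective models. Related worlds agree on all atoms. Suppose $e\ge1$, $v\sim_e v'$, and $vR_iu$. We find $u'$ with $v'R_iu'$ and $u\sim_{e-1}u'$.
\begin{enumerate}
\item[(i)] Case $v\notin X_e$. Then $v'=v$. If $u\ne r$, take $u'=u$. If $u=r$, take a point $u'\in X_e\setminus\{r\}$ at which $P$ has value $Z$. The required edge exists because $X_e$ is uniform.
\item[(ii)] Case $v\in X_e$. Then $v'\in X_e$, and it carries the same value of $P$. If $u=v$, take $u'=v'$. If $u\notin X_{e-1}$, take $u'=u$. Otherwise $u\in X_{e-1}\setminus\{v\}$. The set $X_{e-1}\setminus X_e$ consists of one left run and one right run. Use the left run if $u<v$ and the right run if $u>v$, and choose $u'$ in it with the same value of $P$ as $u$. In all three subcases the required edge exists because $X_{e-1}$ is uniform.
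\end{enumerate}
The symmetric statement has the same proof. By induction on formulas, $v\sim_e v'$ implies agreement on all formulas of modal depth at most $e$ under the same assignment. Since $u\sim_d u$ for $u\ne r$, this proves $(\ast)$.

\emph{The classical sentence.} For each subformula $B$ of $\psi$ and each $v\in Y$, we define a formula $B_v$ that expresses truth of $B$ at $v$. A literal in $P$ at $r$ is kept. Every other literal has a truth value independent of $Z$, and is replaced by an auxiliary predicate of its variables. The translation commutes with $\land,\lor,\forall,\exists$. For modal formulas with free variables $\bar x$, put
\[
(\Box_iB)_v=E_1(\bar x)\land\bigwedge_{u\in Y,\ vR_iu}B_u,\qquad
(\Diamond_iB)_v=E_2(\bar x)\lor\bigvee_{u\in Y,\ vR_iu}B_u.
\]
Here the new predicates $E_1$ and $E_2$ say that $B$ holds at every, respectively some, $R_i$ successor of $v$ outside $Y$. They are independent of $Z$ by $(\ast)$.

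Take $\psi'=\psi_r$. Each modal step makes at most $c$ copies of a subformula, so the length is bounded in terms of $\psi$ and $c$. No quantifier is added to a branch or changed.
\end{proof}

\section{Failure of preservation}\label{sec:failure}

\subsection{Lower bounds}

We use one result from circuit complexity. Circuits have conjunction and disjunction gates of unbounded fan-in, with literals and constants as inputs. Sipser's theorem~\cite{sipser1983}, strengthened by H{\aa}stad~\cite{hastad1986}, states that for every $\ell\ge2$ some family of Boolean functions has circuits of polynomial size and depth $\ell+1$, but none of polynomial size and depth $\ell$.

\begin{theorem}[Monotone sentences without normal forms]\label{thm:failure}
Let $\Cls$ be $\sigma$-screened, and form $\chi$ and $\chi_n$ using $\sigma$. These sentences are monotone over all frames. Over $\Cls$, even when only finite domains are considered:
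\begin{enumerate}
\item $\chi$ is not equivalent to an existential sentence.
\item $\chi$ is not equivalent to a positive sentence.
\item For each $a\ge0$, $\chi_{a+4}$ is not equivalent to a sentence of alternation number at most $a$.
\end{enumerate}
\end{theorem}

\begin{proof}
Monotonicity is Proposition~\ref{prop:monotone}. In clauses~1 and~3, we apply Lemma~\ref{lem:screening} with one interpretation $S_b$ for each $b\in D$. In $S_b$, the predicate $p^+$ is $\{b\}$ and $p^-$ is $D\setminus\{b\}$. The world $r$ is then complete, so Lemma~\ref{lem:complete} applies there.

\emph{Clause~1.} Suppose $\psi$ is an existential equivalent of $\chi$, and let $k$ be its constant. Take $|D|>k$. The existential sentence $\psi'$ is true exactly when $Z=D$. For $Z=D$, fix witnesses for its quantifiers. With these witnesses, its evaluation consults $P$ at no more than $k$ individuals. Removing some other individual from $Z$ leaves $\psi'$ true, a contradiction.

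\emph{Clause~2.} Suppose $\psi$ is a positive equivalent of $\chi$. Form $\psi^-$ by replacing with $\bot$ every atom that contains a universally bound variable, a constant, or a function symbol, and then deleting the universal quantifiers. The sentence $\psi^-$ is a goal, and it implies $\psi$ by positivity.

Conversely, let $\M,w\models\chi$. Obtain $\M^+$ by adding one individual $*$ that occurs in no true atom, and by giving all constants and functions the value $*$. The sentences $\chi$ and $\psi^-$ contain only predicate symbols, so they are preserved by every map of domains that preserves the predicates. The inclusion gives $\M^+,w\models\chi$, and hence $\M^+,w\models\psi$. Instantiating each universal quantifier by $*$ gives $\M^+,w\models\psi^-$. The map that fixes the old individuals and sends $*$ to one of them preserves the predicates. Thus $\M,w\models\psi^-$. So $\chi$ is equivalent to $\psi^-$, contrary to clause~1.

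\emph{Clause~3.} Put $n=a+4$, and suppose $\psi$ is an equivalent of $\chi_n$ with alternation number at most $a$. Apply Lemma~\ref{lem:screening} to $P_n$ and $D=\{1,\ldots,s\}$. The sentence $\psi'$ has a prenex form with at most $a+1$ quantifier blocks and a matrix in disjunctive normal form. Its length is bounded independently of $s$. Expand the quantifiers over $D$ and evaluate the auxiliary symbols. This gives circuits of depth at most $a+3$ and size polynomial in $s$ that compute the truth value of $\alpha_n$ from the table of $P_n$.

Now take any circuit of depth $n$ and size $s$. Unfold it into a tree, and repeat subtrees and insert trivial gates so that all branches have length $n$ and all gates have fan-in $s$. Each level is simulated by one pair $\forall y_j\exists z_j$: a conjunction uses $y_j$ to select its child, and a disjunction uses $z_j$. The circuit is therefore equivalent to $\alpha_n$ with literals and constants substituted for the entries of $P_n$. Consequently every family of polynomial size and depth $a+4$ has an equivalent family of polynomial size and depth $a+3$. This contradicts Sipser's theorem.
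\end{proof}

\begin{remark}[Equality]
Clauses~1 and~3 remain true if the proposed equivalent may use equality. In Lemma~\ref{lem:screening}, equality is one more relation independent of $Z$.
\end{remark}

\begin{corollary}[Failure in the standard logics]\label{cor:modules}
A $\sigma$-screened class has none of the four properties in Definition~\ref{def:properties}. This applies to $\Frames(\Amod)$ for every module $\Amod$, and to the frame class of every normal modal logic between K and S5. In these cases the counterexamples have modal depth one, and inequivalence is witnessed by finite models on total frames.
\end{corollary}

\begin{proof}
The sentence $\chi$ refutes the first three properties. A sentence with no $\forall$ in the scope of an $\exists$ has alternation number at most two, so $\chi_6$ refutes the fourth. Each listed class contains the class of finite total frames, which is screened by Proposition~\ref{prop:screened}.
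\end{proof}

No Kripke completeness assumption is involved. The excluded equivalences are unprovable in any proof system that is sound on total frames.

\subsection{Interpolation}

A class has the \emph{Craig property} if every implication $A\to B$ between sentences that is valid over it has an interpolant. This is a sentence $\psi$ whose predicate symbols occur in both $A$ and $B$, and for which $A\to\psi$ and $\psi\to B$ are valid over the class. Screening extends Fine's interpolation theorem by a counting argument.

\begin{theorem}[Failure of interpolation]\label{thm:craig}
No $\sigma$-screened class has the Craig property.
\end{theorem}

\begin{proof}
Let $\Theta$ be the following property of a world $w$: the value of $P$ at $w$ meets the value of $Q$ at every $\sigma$-successor of $w$. Put
\begin{align*}
A&=\forall x\bigl(\Diamond P'(x)\to P(x)\bigr)\land\Box\exists x\bigl(Q(x)\land P'(x)\bigr),\\
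B&=\forall x\bigl(P(x)\to\Box P''(x)\bigr)\to\Box\exists x\bigl(Q(x)\land P''(x)\bigr).
\end{align*}
Then $A$ implies $\Theta$, and $\Theta$ implies $B$. If $P'$ and $P''$ are interpreted everywhere by the value of $P$ at $w$, all three are equivalent at $w$. An interpolant $\psi$ would therefore define $\Theta$.

Let $|D|=2s$, and let $\mathcal S$ be a nonempty family of $s$-element subsets of $D$. Apply Lemma~\ref{lem:screening} with the values of $Q$ ranging over $\mathcal S$. The resulting pair $(\psi',E)$ defines the condition that $Z$ meets every member of $\mathcal S$. For an $s$-element set $S$, its complement satisfies this condition exactly when $S\notin\mathcal S$. Different families thus give different conditions, and there are $2^{\binom{2s}{s}}-1$ families. But the length of $\psi'$ is bounded, so up to renaming there are at most $2^{s^{O(1)}}$ pairs $(\psi',E)$. This is impossible for large $s$.
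\end{proof}

\section{The boundary}\label{sec:boundary}

\subsection{Bounded branching}

With bounded branching, a formula inspects only boundedly many worlds. The classical diagram argument then applies.

\begin{theorem}[Preservation under bounded branching]\label{thm:bounded}
Let $\Cls$ have bounded branching. Every sentence preserved under domain extensions over $\Cls$ is equivalent over $\Cls$ to a sentence $\exists\bar x\,B$ with $B$ quantifier-free.
\end{theorem}

\begin{proof}
We prove the dual statement. Let $\varphi$ have modal depth $d$ and be preserved under domain restrictions. Truth at $w$ of formulas of depth at most $d$ depends only on the subframe of worlds reachable from $w$ in at most $d$ steps. Up to isomorphism, $\Cls$ gives finitely many such rooted subframes, and all are finite. Each model on one of them extends to a model on a frame in $\Cls$. We may therefore work at the roots of these finite frames, where compactness holds.

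Let $\Delta$ consist of the consequences of $\varphi$ of the form $\forall\bar x\,B$, with $B$ quantifier-free and of depth at most $d$. Suppose $\N$ satisfies $\Delta$ at its root. Name its individuals by new constants, and let $\Gamma$ be the set of quantifier-free sentences of depth at most $d$ true at the root. If a finite conjunction $B(\bar c)$ from $\Gamma$ were inconsistent with $\varphi$, then $\forall\bar x\,\neg B$ would belong to $\Delta$. Hence $\Gamma\cup\{\varphi\}$ has a model $\M$. Restrict its domain to the values of closed terms. It still satisfies $\Gamma$ and $\varphi$.

For worlds $v$ of $\M$ and $u$ of $\N$, write $v\equiv_e u$ if they satisfy the same quantifier-free sentences of depth at most $e$. The roots are related by $\equiv_d$. Suppose $v\equiv_{e+1}u$ and $vR_iv'$. Some $R_i$ successor $u'$ of $u$ satisfies $v'\equiv_e u'$. Otherwise, conjoin sentences true at $v'$ and false at the respective successors of $u$, and prefix $\Diamond_i$ to distinguish $v$ from $u$. The symmetric statement also holds.

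Every individual in either model is the value of a closed term. Induction on formulas now shows that $v\equiv_e u$ implies agreement on all sentences of depth at most $e$. Thus $\N$ satisfies $\varphi$ at its root. By compactness, a finite conjunction from $\Delta$ is equivalent to $\varphi$.
\end{proof}

Say that $\Cls$ has \emph{propositional positivity} if every propositional modal formula that is monotone over $\Cls$ is equivalent over $\Cls$ to a positive propositional modal formula.

\begin{corollary}[Homomorphisms under bounded branching]\label{cor:bounded}
A class with bounded branching has the homomorphism property if and only if it has propositional positivity.
\end{corollary}

\begin{proof}
Suppose a propositional formula is equivalent to a goal. Replacing all atoms of nonzero arity by $\bot$ and deleting the quantifiers gives a positive propositional equivalent. This proves one direction.

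Conversely, let $\varphi$ be monotone over $\Cls$, with modal depth $d$. By Theorem~\ref{thm:bounded}, it is equivalent to some $\exists\bar x\,B$. Regard the finitely many atoms of $B$ as propositional variables. For a valuation $V$ of these variables, let $\M_V$ be the model whose domain is the algebra of terms in $\bar x$, in which these atoms hold according to $V$ and all other atoms fail. Truth of $\varphi$ at a world of $\M_V$ is invariant under $d$-step bisimulation of valuations. It is therefore expressed by a propositional modal formula $B'$ in these atoms.

Over $\Cls$, the formula $B'$ is monotone, and $B$ implies $B'$. Suppose $\M,w\models B'(\bar a)$, and let $V$ be the valuation induced by $\bar a$. Evaluation at $\bar a$ is a domain homomorphism $\M_V\to\M$, so $\M,w\models\varphi$. Hence $\varphi$ is equivalent to $\exists\bar x\,B'$. Replace $B'$ by a positive equivalent.
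\end{proof}

\subsection{The dichotomy}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\Cls$ be a class of transitive unimodal frames, or a class of multimodal frames closed under subframes. The following are equivalent.
\begin{enumerate}
\item $\Cls$ has bounded branching.
\item $\Cls$ has the \LT{} property.
\item For some $a$, every monotone sentence is equivalent over $\Cls$ to one of alternation number at most $a$.
\end{enumerate}
Each of the Lyndon, \CLS, and Craig properties implies these conditions. The homomorphism property holds exactly when these conditions and propositional positivity hold.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:bounded} gives the implication from 1 to 2, and 2 implies 3 with $a=1$. If branching is unbounded, $\Cls$ is screened by Proposition~\ref{prop:screened}. Theorem~\ref{thm:failure} then refutes 3, Corollary~\ref{cor:modules} refutes the four preservation properties, and Theorem~\ref{thm:craig} refutes the Craig property. The last assertion now follows from Corollary~\ref{cor:bounded}.
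\end{proof}

A nonempty class of transitive frames has bounded branching exactly when its rooted generated subframes have bounded size. Equivalently, its propositional logic is tabular, that is, the logic of one finite frame. The negative results thus apply also to the frames of GL, Grz, GL.3, and Grz.3, and to the single frame $(\mathbb N,<)$.

\subsection{Goals without boxes}

A \emph{full homomorphism} between two models consists of a map $f$ of worlds and a map $h$ of individuals. The map $f$ preserves each $R_i$. The map $h$ commutes with constants and function symbols and sends atoms true at $w$ to atoms true at $f(w)$. Such a pair may add successors, so it need not preserve~\eqref{eq:return}. For this stronger preservation hypothesis the classical conclusion is available.

\begin{theorem}[Goals without boxes]\label{thm:boxfree}
For every module $\Amod$, a sentence is preserved under full homomorphisms over $\Frames(\Amod)$ if and only if it is equivalent over $\Frames(\Amod)$ to a goal without boxes.
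\end{theorem}

\begin{proof}
See Appendix~\ref{app:boxfree}.
\end{proof}

\section{Definite programs}\label{sec:programs}

We return to the question of Section~\ref{sec:introduction}. Here $\chi$ and $\chi_n$ are formed using a single index, denoted by $1$, and consequence is taken over $\Frames(\Amod)$.

\subsection{Least Herbrand models}

\begin{definition}[Definite rules]
The \emph{definite rules} are generated by
\[
C::=p(\bar t)\mid C\land C\mid\forall x\,C\mid\Box_iC\mid\Diamond_iC\mid B\to C,
\]
where the \emph{body} $B$ is any monotone formula. A definite rule is \emph{Horn} if all its bodies are goals. A \emph{Herbrand model} has the algebra of ground terms as its domain.
\end{definition}

Horn rules are universal formulas, and they include the clauses of \MProlog. The usual product argument shows that all definite rules share their basic semantic property.

\begin{theorem}[Least Herbrand model]\label{thm:least}
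Let $\Amod$ be serial, and let $\Pi$ be a set of closed definite rules. There are a Herbrand model $\M$ on a frame in $\Frames(\Amod)$ and a world $r$ such that $\M,r\models\Pi$ and, for every monotone sentence $G$,
\[
\M,r\models G\quad\Longleftrightarrow\quad\Pi\text{ entails }G.
\]
Consequently, if $\Pi$ is finite, $G(\bar x)$ is monotone, and $\Pi$ entails $\exists\bar x\,G$, then \MMLP{} computes an answer to $G$ with answer variables $\bar x$.
\end{theorem}

\begin{proof}
Definite rules are preserved under domain restrictions. This follows by induction: a body true in a restriction is true in the original model, by monotonicity.

For each monotone sentence $G$ not entailed by $\Pi$, choose a model and a world $r_G$ satisfying $\Pi$ and falsifying $G$. There is at least one such $G$, namely $\bot$, because a total frame with all atoms true satisfies $\Pi$. Restrict the domain to the values of ground terms, and pull back to the algebra of ground terms. The result is a Herbrand model $\M_G$ that still satisfies $\Pi$ and falsifies $G$ at $r_G$.

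Let $\M$ be the Herbrand model on the product of these frames in which an atom holds at $(w_G)_G$ exactly when it holds at every $w_G$. Put $r=(r_G)_G$. By seriality, each projection is a bounded morphism of frames. The identity on terms is a domain homomorphism from $\M$ to the pullback of $\M_G$ along this projection. Hence a monotone formula true at a world of $\M$ is true at each of its coordinates.

Conversely, a definite rule true at every coordinate is true in $\M$, by induction. For $\Box_i$, a successor projects to a successor in each factor. For $\Diamond_i$, choose a witness in each factor. For $B\to C$, use the preceding paragraph. The other cases are immediate. Thus $\M,r\models\Pi$, while each monotone sentence not entailed by $\Pi$ fails at $r$.

Finally, if $\Pi$ entails $\exists\bar x\,G$, then $\M,r\models G(\bar t)$ for some ground terms $\bar t$. So $\Pi$ entails $G(\bar t)$, and completeness of \MMLP{} gives a computed answer.
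\end{proof}

\begin{corollary}[No clause normal form]
For every module, the definite rule $\chi\to q$, with $q$ nullary, is not equivalent to a universal sentence, and hence not to a Horn rule. The definite rule $\chi_{a+4}\to q$ is not equivalent to a sentence of alternation number at most $a$.
\end{corollary}

\begin{proof}
Substitute $\bot$ for $q$ in a proposed equivalent and negate it. The result contradicts Theorem~\ref{thm:failure} on total frames.
\end{proof}

\subsection{Auxiliary symbols}

A compiler need not preserve logical equivalence. It may introduce predicates and rigid Skolem functions, provided that the consequences in the original vocabulary remain the same. We show that this freedom is also insufficient in the logic used for Tokuo's comparison with \MProlog.

Call a module \emph{flat} if, in each of its frames that is generated by one world, every relation has the form $R_i=W\times W_i$. Unimodal S5 and KD45 are flat. So is $\KSys$, by the description of its connected frames in~\cite[Section~7.1]{nguyen2006} and~\cite[Section~7.2]{tokuo2026}.

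\begin{theorem}[No conservative universal form]\label{thm:noskolem}
Let $\Amod$ be flat, and let $\Pi$ be the definite rule $\Box_1(\chi\to q)$. No set of universal sentences, in any signature, has the same consequences as $\Pi$ among the sentences in the vocabulary $\{p^+,p^-,P,q\}$.
\end{theorem}

\begin{proof}
Suppose $\Delta$ is such a set. We build a model of $\Delta$ and then add a world that violates $\Pi$ without affecting $\Delta$.

\emph{The initial model.} Take the total frame on $\mathbb N^2$ with domain $\mathbb N$. At $(a,b)$, let $p^+$ be $\{a\}$, let $p^-$ be its complement, let $P$ be $\mathbb N\setminus\{b\}$, and let $q$ be false. Every world is complete, so $\chi$ is false everywhere and $\Pi$ holds. Let $\Gamma$ be the theory of one world in the stated vocabulary. The set $\Gamma\cup\Delta$ is finitely satisfiable. Otherwise $\Delta$, and therefore $\Pi$, would refute a finite conjunction from $\Gamma$.

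By compactness and passage to a generated submodel, $\Gamma\cup\Delta$ holds at a world $r$ of a model $\M$ with $R_i=W\times W_i$. In such a model, truth of a formula beginning with a modality does not depend on the world. Write $x\approx y$ for $\Diamond_1(p^+(x)\land p^+(y))$. The theory $\Gamma$ says that $\approx$ is an equivalence relation with infinitely many classes. It also contains
\begin{equation}\label{eq:gamma}
\forall x\,\Tot(x),\qquad\Box_1\exists x\,p^+(x),\qquad\Box_1\neg q,\qquad
\forall x\forall y\,\Diamond_1\bigl(p^+(x)\land\forall z\,(z\approx y\lor P(z))\bigr).
\end{equation}

\emph{A self-embedding.} Regard $\M$ as a two-sorted structure with $r$ named, and add classical Skolem functions. By the Ehrenfeucht--Mostowski theorem~\cite[Section~3.3]{chang1990}, we may replace it by an elementarily equivalent structure generated by an indiscernible sequence $a_0,a_1,\ldots$ of pairwise inequivalent individuals. The shift $a_l\mapsto a_{l+1}$ extends to an elementary embedding $j$ of $\M$ into itself.

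No individual in the range of $j$ is equivalent to $a_0$. Indeed, if $a_0\approx t(a_1,\ldots,a_l)$ for a Skolem term $t$, indiscernibility makes both $a_0$ and $a_1$ equivalent to $t(a_2,\ldots,a_{l+1})$. By~\eqref{eq:gamma}, we can therefore choose $w\in W_1$ at which $p^+(ja_0)$ holds and $P$ holds of every individual in the range of $j$.

\emph{The new world.} Form $\M^+$ by adding a world $w^*$ with exactly the same edges as $w$. Thus $w^*$ is added to each $W_i$ that contains $w$, and the relations keep their product form. Collapsing $w^*$ to $w$ preserves and reflects all edges, so the new frame belongs to $\Frames(\Amod)$. Let a predicate hold of $\bar b$ at $w^*$ exactly when it holds of $j\bar b$ at $w$.

We prove two implications simultaneously for every universal formula $B$ and every old world $v$:
\[
\M,v\models B(\bar b)\ \Longrightarrow\ \M^+,v\models B(\bar b),\qquad
\M,w\models B(j\bar b)\ \Longrightarrow\ \M^+,w^*\models B(\bar b).
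\]
For literals, use the definition of $w^*$ and the fact that $j$ commutes with terms. The cases $\land$, $\lor$, and $\forall$ are immediate.

Suppose $B$ begins with a modality. Its truth in $\M$ is independent of the world, and $j$ is elementary. Either hypothesis therefore implies that both $B(\bar b)$ and $B(j\bar b)$ hold throughout $\M$. If $B=\Diamond_iB'$, an old witness for $B'(\bar b)$ remains a witness, by the first induction hypothesis. If $B=\Box_iB'$, the first induction hypothesis gives $B'(\bar b)$ at all old worlds in $W_i$. When $w\in W_i$, the second gives $B'(\bar b)$ at $w^*$. This completes the induction.

It follows that $\M^+,r\models\Delta$, and hence $\M^+,r\models\Pi$. The universal sentence $\forall x\,\Tot(x)$ also remains true. Every $R_1$ successor has an individual satisfying $p^+$, with $a_0$ serving at $w^*$. At $w^*$, every individual satisfies $P$. By Lemma~\ref{lem:meaning}, either $\delta$ or $\All y\,P(y)$ holds at $w^*$, so $\chi$ holds there. But $q$ is false at $w^*$, which is an $R_1$ successor of $r$. This contradicts $\Pi$.
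\end{proof}

\begin{remark}[Eigenparameters]
\MMLP{} negates program formulas before proof search. The universal programs are thus the ones whose syntax never calls for an eigenparameter. For serial flat modules, Theorems~\ref{thm:least} and~\ref{thm:noskolem} show that such quantifiers cannot always be compiled away, even for a rule that has a least Herbrand model in combination with every Horn program.
\end{remark}

\section{Conclusion}

Between K and S5, preservation under changes of the domain does not determine the syntactic form of a constant-domain modal sentence. A monotone sentence may need negation and arbitrarily many quantifier alternations. For transitive unimodal classes and for classes closed under subframes, bounded branching is the exact condition for the \LT{} theorem. In serial modules, full formulas accordingly provide definite programs that have no equivalent clause form.

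We have not classified arbitrary frame classes, and the result on auxiliary symbols is proved only for flat modules. Another question concerns a possible repair. Each of our counterexamples has a positive existential form once the language can store one world and return to it. We do not know whether this one device suffices for all monotone sentences of the original modal language.

\appendix

\section{Preservation under full homomorphisms}\label{app:boxfree}

\begin{proof}[Proof of Theorem~\ref{thm:boxfree}]
Goals without boxes are preserved, by induction. For the converse, let $\varphi$ be preserved, and suppose $\M,r\models\varphi$. Let $\N,s$ satisfy every closed goal without boxes that holds at $r$. Both frames belong to $\Frames(\Amod)$. We show that $\N,s\models\varphi$. Since this class is elementary, we may take $\M$ countable and $\N$ $\aleph_1$-saturated.

Name the individuals of $\M$ by new constants, and pull $\M$ back to the algebra of closed terms. Write $v\le u$ if every closed quantifier-free goal without boxes that is true at $v$ in $\M$ is true at $u$ in $\N$. We can interpret the new constants in $\N$ so that $r\le s$. Each finite set of requirements is satisfiable, because its existential closure is a goal without boxes, and saturation satisfies all of them together.

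If $v\le u$ and $vR_iv'$, there is $u'$ with $uR_iu'$ and $v'\le u'$. Here each finite set of requirements is satisfiable because its conjunction can be prefixed by $\Diamond_i$.

Let $T$ be the tree of indexed paths from $r$, and close its edges under the Horn clauses of $\Amod$. Seriality is inherited from $\M$, so the resulting frame belongs to $\Frames(\Amod)$. Let $e$ send a path to its endpoint. By the preceding paragraph, there is a map $f$ from $T$ to the worlds of $\N$ that sends the root to $s$, preserves tree edges, and satisfies $e(x)\le f(x)$ for all $x$.

Both target frames satisfy the Horn clauses, so $e$ and $f$ preserve the added edges as well. Thus $e$ is a bounded morphism, and the pullback of $\M$ to $T$ satisfies $\varphi$ at the root. The map $f$, together with evaluation of closed terms, is a full homomorphism from this pullback to $\N$. Hence $\N,s\models\varphi$.

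By compactness, each pointed model of $\varphi$ satisfies a single goal without boxes that entails $\varphi$. A second application of compactness shows that $\varphi$ is equivalent to a finite disjunction of these goals.
\end{proof}

\end{document}
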